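\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\newcommand{\ex}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{Classification with the Wrong Link:\\ Exact Worst-Case Guarantees for Convex Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier fitted with a convex loss can miss the optimal direction when the loss does not match the link that generated the labels. In this paper, we determine exactly how much this can cost. For every nonnegative, calibrated convex loss and every odd monotone link, we give a formula for the worst excess classification risk of the population minimizer over all feature distributions. We use it to show that logistic regression is within $c_*\approx0.0451$ of the Bayes risk under \emph{every} symmetric log-concave latent noise, in any dimension and for any integrable features. The constant is sharp, and no such loss can guarantee $0.025$. The worst case already occurs for isotropic features with a linear conditional expectation, a setting in which simulations of Vijaykumar and Lazar Reich had suggested that logistic regression loses nothing.
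\end{abstract}

\section{Introduction}

A linear classifier depends on its coefficients only through their direction. A regression procedure can therefore estimate probabilities badly and still classify perfectly. \citet{VL} develop this point of view, and they identify two settings in which minimizing a surrogate loss over a ball recovers the optimal direction. In the first, the features are rotation invariant and the loss is any convex function. In the second, the features are merely isotropic, but the conditional expectation is linear and the loss is the square loss. In their simulations, the logistic loss appears to succeed in the second setting too, and they suggest that the guarantee may extend to other losses.

We show that it does not extend to the logistic loss, and we measure the failure exactly. The worst excess risk in that setting is an explicit constant $c_*\approx0.0451$. More surprisingly, a very large family of models contains nothing worse. Suppose that
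\begin{equation}\label{eq:latent}
Y=\sign(\bk{\beta^*}{X}+\varepsilon),
\end{equation}
where $\varepsilon$ is independent of $X$ and has a symmetric log-concave density. This covers the probit, logit, Laplace and linear probability models. We prove that population logistic regression has excess risk at most $c_*$ in all of them. We need no symmetry, margin or concentration condition on $X$, and no bound on the dimension or on $\beta^*$. For least squares, the corresponding worst case is $1$.

Both directions of the argument rest on scale invariance. We draw the true link and a rescaled copy of the fitted link, and we look for the largest rectangle between the two graphs. Its area, at the best rescaling, determines the worst case.

\subsection{Outline}

Section 2 gives the exact worst case for each loss and link. Section 3 proves the sharp guarantee for logistic regression under log-concave noise, together with a lower bound for all losses. Section 4 returns to norm constraints and isotropic features. The longer calculations are in the appendix.

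\subsection{Related Work}

Positive results on direction recovery under a wrong link go back to \citet{Ruud} and \citet{LD}, and have recently been developed by \citet{CPY} and \citet{LLSW}. They assume that the features have a linear conditional mean given the true index, as they do under rotation invariance. Our question is what remains true without such an assumption.

Closest to our work in spirit are \citet{LS} and \citet{BLSS}, who also study the surrogate minimizer on a worst-case distribution. The former show that random label flips defeat convex potential minimization. The latter compare losses in terms of the best margin error, and find that the hinge loss is essentially optimal. For adversarial labels, \citet{Ji} establish the limits of logistic regression on well-behaved features. We instead fix the link and measure risk in excess of the Bayes risk. This yields exact constants and a different ranking of the losses.

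The insensitivity of logistic regression to the noise law has been observed in simulations \citep{Cramer}, and \citet{GF} argue that logit and probit predict alike. \citet{GGKS} bound the error of misspecified logistic regression in terms of the error of the best logistic model, with constants that depend on norms and tails. We know of no earlier sharp guarantee that is uniform over feature distributions.

Several of our tools are classical. Testing the gradient against the difference between the true and fitted coefficients is familiar from perceptron-type analyses \citep{KKKS}. Our examples come from the geometric approach to moment problems \citep{Kemperman}. The reduction from log-concave laws to truncated exponentials is in the spirit of \citet{FG}, although we prove it directly.

\section{The Worst-Case Excess Classification Risk}

In this section, we first describe the model and work through one example. We then show that the argument behind the example is exact for every loss and link.

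\subsection{Setting}

A \emph{link} is an odd, nondecreasing function $\eta:J\to[-1,1]$ with $\eta(v)>0$ for $v>0$, where $J$ is $\R$ or $[-1,1]$. The features $X\in\R^d$ and label $Y\in\{-1,1\}$ satisfy
\[
V=\bk{\beta^*}{X}\in J,\qquad \E[Y|X]=\eta(V).
\]
The \emph{linear link} is $\eta(v)=v$ on $[-1,1]$. Model \eqref{eq:latent} has $J=\R$ and $\eta(v)=\P(|\varepsilon|\le v)$ for $v\ge0$. An intercept may be included as a constant feature.

A \emph{loss} is a convex function $\phi:\R\to[0,\infty)$ that is differentiable at $0$, with $\phi'(0)=-1$. Up to a positive factor, these are the nonnegative convex losses that are calibrated in the sense of \citet{BJM}. Our examples are the square loss $(1-u)^2/2$, the hinge loss $(1-u)_+$ and the logistic loss $\log(1+e^{-2u})$. The factor $2$ in the last only rescales the coefficients.

We assume that the risk $R(\beta)=\E\phi(Y\bk{\beta}{X})$ is finite for all $\beta$. For the logistic loss, $\E\|X\|<\infty$ suffices. Let $\tilde\beta$ be a minimizer of $R$, and put $U=\bk{\tilde\beta}{X}$ and $M=\{UV\le0\}$. However ties are broken, the excess classification risk satisfies
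\begin{equation}\label{eq:excess}
\E\big[|\eta(V)|\one\{UV<0\}\big]\le
\ex(\tilde\beta):=\P(\sign U\ne Y)-\P(\sign V\ne Y)
\le\E\big[|\eta(V)|\one_M\big].
\end{equation}

\begin{definition}
The \emph{worst-case excess risk} $W(\phi,\eta)$ is the supremum of $\ex(\tilde\beta)$ over all dimensions, laws of $X$, vectors $\beta^*$ and minimizers $\tilde\beta$.
\end{definition}

\subsection{Rectangles between links: a first example}

Take the logistic loss and the linear link. The first-order condition is $\E[(\tanh U-V)X]=0$. Since the scale of $\tilde\beta$ is irrelevant to classification, we test this condition against $\beta^*-\gamma\tilde\beta$, for a scale $\gamma>0$ of our choosing:
\[
\E\big[(\tanh U-V)(V-\gamma U)\big]=0.
\]
On $M$, the integrand is at most $-V^2$. Mistakes must therefore be offset by points where the integrand is positive. At such a point, it is the area of the rectangle with opposite corners $(V,V)$ and $(\gamma U,\tanh U)$. This rectangle lies between the graphs of $v\mapsto v$ and $v\mapsto\tanh(v/\gamma)$.

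Two rectangles turn out to matter. One lies above the true link, and the other has a corner at $(1,1)$. Their largest possible areas are
\[
D_+(\gamma)=\tfrac14\max_{u\ge0}(\tanh u-\gamma u)_+^2,\qquad
D_-(\gamma)=\max_{u\ge0}(1-\tanh u)(\gamma u-1).
\]
On $(0,1)$, the first decreases continuously to $0$ and the second increases continuously from $0$. They cross at a unique point $\gamma_0$, and we define
\[
D_0=D_+(\gamma_0)=D_-(\gamma_0),\qquad c_*=\tfrac12\sqrt{D_0}.
\]
In the appendix we check that $0.00813<D_0<0.00814$. Thus $0.04508<c_*<0.04512$.

\subsection{The general rectangle criterion}

For a general loss, write the conditional risk at label mean $m$ as
\[
C_m(u)=\frac{1+m}{2}\phi(u)+\frac{1-m}{2}\phi(-u).
\]
It satisfies $C_m'(0)=-m$ and $C_{-m}(-u)=C_m(u)$. Its subgradients at $u$ are the numbers
\begin{equation}\label{eq:subgrad}
s=\frac{(1-m)p-(1+m)q}{2},\qquad -p\in\partial\phi(-u),\quad -q\in\partial\phi(u).
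\end{equation}
By convexity, $p\ge1$ when $u\ge0$. For the logistic loss, $s=\tanh u-m$, which motivates the following definition.

\begin{definition}
For $\gamma\ge0$, let
\[
D(\gamma)=\sup\big\{s\,(v-\gamma u):\ u\in\R,\ v\in J,\ s\in\partial C_{\eta(v)}(u)\big\}.
\]
The \emph{rectangle distance} between $\phi$ and $\eta$ is $D=\inf_{\gamma\ge0}D(\gamma)\in[0,\infty]$.
\end{definition}

If $u\le0\le v$, then $s\le-\eta(v)$ and $v-\gamma u\ge v$. By symmetry,
\begin{equation}\label{eq:wrong}
s\,(v-\gamma u)\le-v\eta(v)\qquad\text{whenever }uv\le0 .
\end{equation}
In particular, it is enough to consider $u,v\ge0$ when computing $D(\gamma)$. We can now state our first main result.

\begin{theorem}\label{thm:exact}
For every loss and every link,
\begin{equation}\label{eq:formula}
W(\phi,\eta)=\sup_{v\in J,\,v>0}\ \frac{D\,\eta(v)}{D+v\eta(v)},
\end{equation}
where the fraction is read as $\eta(v)$ if $D=\infty$. The supremum defining $W$ is approached by centered, isotropic, finitely supported features in $\R^2$, counting only mistakes with $UV<0$. If $D>0$ and $\eta$ is continuous and strictly increasing, these examples can be chosen to have a unique minimizer.
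\end{theorem}

\begin{proof}
Let $w$ denote the right side of \eqref{eq:formula}.

\emph{Upper bound.} We may assume $D<\infty$. The derivative of $R$ at $\tilde\beta$ in the direction $\beta^*-\gamma\tilde\beta$ is nonnegative. Difference quotients of convex functions are monotone, so monotone convergence and \eqref{eq:wrong} give
\[
0\le\E\Big[\max_{s\in\partial C_{\eta(V)}(U)}s\,(V-\gamma U)\Big]\le-\E[V\eta(V)\one_M]+D(\gamma)\P(M^c)
\]
whenever $D(\gamma)<\infty$. Optimizing over $\gamma$ yields
\begin{equation}\label{eq:budget}
\E[V\eta(V)\one_M]\le D\,\P(M^c).
\end{equation}
If $D=0$, it follows that $\ex(\tilde\beta)=0$. Otherwise, the definition of $w$ gives $|\eta(v)|\le w\,(1+v\eta(v)/D)$ for all $v$. By \eqref{eq:excess} and \eqref{eq:budget},
\[
\ex(\tilde\beta)\le w\,\big(\P(M)+\P(M^c)\big)=w.
\]

\emph{Lower bound.} We may assume $D>0$. Let $K\subset\R^2$ be the convex hull of all points $(su,sv)$ with $s\in\partial C_{\eta(v)}(u)$. It contains the origin. Taking $v=0$ and $u\to\infty$ shows that it contains the positive horizontal axis, since $C_0$ is convex and tends to infinity. Taking $v>0$ and a small $u>0$ shows that it contains a point with negative first coordinate.

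We claim that $(0,\Delta)\in K$ whenever $0<\Delta<D$. If not, there is a nonzero pair $(a,b)$ with $ax+by\le b\Delta$ for all $(x,y)\in K$. The points just described force $a\le0$ and $b>0$. But then $D(-a/b)\le\Delta<D$, a contradiction. Since $K$ has points on both sides of the vertical axis, every such $(0,\Delta)$ is in fact interior to $K$.

Fix such a $\Delta$ and a positive $v_0\in J$, and set $\tau=\Delta/(v_0\eta(v_0))$. Take $u_0<0$ and $s_0\in\partial C_{\eta(v_0)}(u_0)$. As $u_0\uparrow0$ we have $s_0\to-\eta(v_0)$, so $-\tau s_0(u_0,v_0)\to(0,\Delta)$. For $u_0$ close enough to $0$, we can therefore write
\begin{equation}\label{eq:balance}
\tau s_0(u_0,v_0)+\sum_{i=1}^k\pi_is_i(u_i,v_i)=0,
\end{equation}
where the $\pi_i$ are positive and sum to one, and $s_i\in\partial C_{\eta(v_i)}(u_i)$.

Let $X$ equal $(u_0,v_0)$ with probability $\tau/(1+\tau)$ and $(u_i,v_i)$ with probability $\pi_i/(1+\tau)$, and let $\beta^*=(0,1)$. Equation \eqref{eq:balance} says that $0\in\partial R(1,0)$, so $\tilde\beta=(1,0)$ is a minimizer. The first atom has $UV<0$, and hence
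\[
\ex(\tilde\beta)\ge\frac{\tau}{1+\tau}\,\eta(v_0)=\frac{\Delta\,\eta(v_0)}{\Delta+v_0\eta(v_0)}.
\]
Letting $\Delta\uparrow D$ and optimizing over $v_0$ gives $W\ge w$.

Some atom has $s_iv_i>0$, and so $u_iv_i>0$ by \eqref{eq:wrong} with $\gamma=0$. The atoms therefore span $\R^2$. Multiplying $X$ by an independent random sign changes neither risk, and a linear change of coordinates then makes $X$ isotropic. Uniqueness is arranged in the appendix.
\end{proof}

The formula lets us compare losses exactly. For the linear link it reduces to $W=\sqrt D/2$ whenever $D\le1$.

\begin{corollary}\label{cor:table}
Under the linear link, the worst-case excess risks are as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
square loss & logistic loss & hinge loss\\
\midrule
$0$ & $c_*\approx0.0451$ & $(\sqrt2-1)/4\approx0.1036$\\
\bottomrule
\end{tabular}
\end{center}
Under any link with $J=\R$, the square loss has $W=\sup\eta$.
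\end{corollary}

\textit{Proof in appendix.}

Thus the two standard binary regressions are far from interchangeable. Logistic regression loses at most $c_*$ when the linear model is true, while least squares can misclassify almost every observation when the logistic model is true.

\begin{remark}
For the logistic loss and linear link, the extremal example is simple. Up to a random sign and rounding, $(U,V)$ takes the values $(0^-,0.090)$, $(0.737,0.537)$ and $(2.156,1)$, with probabilities $0.5$, $0.231$ and $0.269$. The fitted classifier disagrees with the optimal one on half of the population.
\end{remark}

\begin{remark}
The angle bound $\ex\le\|V\|_{L^2}\sin\theta$ of \citet[Theorem 1]{VL}, where $\theta$ is the angle between $U$ and $V$ in $L^2(\P)$, gives no uniform constant below $1$ for this pair. To see this, fix $\delta\in(0,\frac12)$ and let $\tanh u=1-\delta/2$. Weight the points $(u,1-\delta)$ and $(2u,1)$ so that $\E[(\tanh U-V)V]=0$. Then $\E[(\tanh U-V)U]<0$, and an atom at $(N,0)$ with mass of order $1/N$ restores the first-order condition. As $N\to\infty$, $\E U^2$ diverges while $\E UV$ stays bounded. So $\theta\to\pi/2$, while $\|V\|_{L^2}\ge1-\delta-o(1)$.
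\end{remark}

\section{Surrogate Loss Minimization under Unknown Noise}

So far, the link has been fixed. A practitioner does not know it, and needs one loss that works for a whole class of noise laws.

\subsection{Studying $W$ under Logistic Loss Minimization}

Our second main result says that uniform noise is the worst symmetric log-concave noise for logistic regression.

\begin{theorem}\label{thm:logconcave}
In model \eqref{eq:latent}, let $\varepsilon$ have a symmetric log-concave density, and let $\E\|X\|<\infty$. Then every minimizer $\tilde\beta$ of the logistic risk satisfies
\[
\ex(\tilde\beta)\le c_*.
\]
No smaller constant is valid, even for uniform noise and isotropic features in $\R^2$.
\end{theorem}

We prove this in two steps. We first handle a one-parameter family of noise laws, and then compare every other law with that family.

\subsubsection{Truncated exponential noise}

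Write $A(t)=\artanh t$. For $\kappa\in[0,1]$ and $m\in[0,1)$, let
\[
Q_\kappa(m)=-\frac1\kappa\log(1-\kappa m)=\sum_{n\ge1}\frac{\kappa^{n-1}m^n}{n},
\]
with $Q_0(m)=m$. This is the quantile function of the density $e^{-\kappa v}$ on $[0,Q_\kappa(1)]$. Viewed as laws of $|\varepsilon|$, these run from uniform noise at $\kappa=0$ to Laplace noise at $\kappa=1$.

\begin{lemma}\label{lem:family}
For each $\kappa\in[0,1]$ there is $\gamma(\kappa)>0$, with $\gamma(0)=\gamma_0$, such that
\[
(t-m)\big(Q_\kappa(m)-\gamma(\kappa)A(t)\big)\le D_0\qquad\text{for all }m,t\in[0,1).
\]
\end{lemma}

\textit{Proof in appendix.}

\subsubsection{General log-concave noise}

Each rectangle restricts the scale $\gamma$ from one side only. To show that a good scale exists, it is therefore enough to consider two rectangles at a time.

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
The density $g$ of $|\varepsilon|$ is nonincreasing and log-concave on $[0,\infty)$. Rescale $\varepsilon$ and $\beta^*$ together so that $g(0)=1$. Then $\eta(v)=\int_0^vg\le v$. Let $Q:[0,1)\to[0,\infty)$ be the inverse of $\eta$. We need two comparisons.

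First, a log-concave density has a log-concave survival function \citep{Prekopa}. So $-\log(1-\eta(v))$ is convex, with value $0$ and slope $1$ at the origin. It follows that
\begin{equation}\label{eq:comp1}
Q_0\le Q\le Q_1,\qquad\text{and}\qquad Q/Q_1\text{ is nonincreasing on }(0,1).
\end{equation}

Second, fix $m_1\in(0,1)$. By \eqref{eq:comp1} and continuity, some $\kappa\in[0,1]$ has $Q_\kappa(m_1)=Q(m_1)=:v_1$. The function $\log g(v)+\kappa v$ is concave and vanishes at $0$. If it were positive at some $v>v_1$, it would be positive on all of $(0,v_1]$. This is impossible, because $g$ and $e^{-\kappa v}$ have the same integral over that interval. Hence $g(v)\le e^{-\kappa v}$ for $v>v_1$, which gives
\begin{equation}\label{eq:comp2}
Q(m_1)=Q_\kappa(m_1),\qquad\text{and}\qquad Q\ge Q_\kappa\text{ on }[m_1,1).
\end{equation}

We now look for $\gamma\ge0$ such that
\begin{equation}\label{eq:goal}
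(t-m)\big(Q(m)-\gamma A(t)\big)\le D_0\qquad\text{for all }m,t\in[0,1).
\end{equation}
This is automatic when $t=0$ or $t=m$. In the remaining cases, set
\[
\Lambda_Q(m,t)=\frac{1}{A(t)}\Big(Q(m)-\frac{D_0}{t-m}\Big).
\]
Then \eqref{eq:goal} asks that $\gamma\ge\Lambda_Q(m,t)$ when $m<t$, and that $\gamma\le\Lambda_Q(m,t)$ when $t<m$. The upper bounds are positive. Their infimum is therefore a valid choice, provided that
\begin{equation}\label{eq:pair}
\Lambda_Q(m_1,t_1)\le\Lambda_Q(m_2,t_2)\qquad\text{whenever }m_1<t_1\text{ and }0<t_2<m_2.
\end{equation}

If $m_1=0$, the left side of \eqref{eq:pair} is negative. If $0<m_1\le m_2$, take $\kappa$ from \eqref{eq:comp2}. Lemma \ref{lem:family} gives
\[
\Lambda_Q(m_1,t_1)=\Lambda_{Q_\kappa}(m_1,t_1)\le\gamma(\kappa)\le\Lambda_{Q_\kappa}(m_2,t_2)\le\Lambda_Q(m_2,t_2).
\]
If $m_2<m_1$, put $c=Q(m_2)/Q_1(m_2)$. By \eqref{eq:comp1}, we have $c\le1$ and $Q(m_1)\le cQ_1(m_1)$. Since $cD_0\le D_0$, Lemma \ref{lem:family} gives
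\[
\Lambda_Q(m_1,t_1)\le c\,\Lambda_{Q_1}(m_1,t_1)\le c\,\gamma(1)\le c\,\Lambda_{Q_1}(m_2,t_2)\le\Lambda_Q(m_2,t_2).
\]
This proves \eqref{eq:pair}, and hence \eqref{eq:goal}.

Substituting $t=\tanh u$ and $m=\eta(v)$ shows that $(\tanh u-\eta(v))(v-\gamma u)\le D_0$ for all $u,v\ge0$ with $\eta(v)<1$. If $\eta$ reaches $1$, the bound extends by continuity to the first point at which it does. Beyond that point the expression decreases in $v$. Thus $D\le D_0$, and Theorem \ref{thm:exact} with $v\ge\eta(v)$ gives
\[
\ex(\tilde\beta)\le\sup_{m>0}\frac{D_0\,m}{D_0+m^2}=c_*.
\]
Sharpness follows from Theorem \ref{thm:exact} and Corollary \ref{cor:table}, since the linear link arises from uniform noise on $[-1,1]$.
\end{proof}

\subsection{Studying $W$ under General Loss Minimization}

We next ask whether a specially designed loss could do much better. Two noise laws are enough to rule out an improvement by a factor of two.

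\begin{theorem}\label{thm:all}
Every loss $\phi$ has $W(\phi,\eta)>1/40$ for at least one of the linear link and the Laplace link $\eta(v)=\sign(v)(1-e^{-|v|})$.
\end{theorem}

\begin{proof}
Suppose not. For either link, evaluate \eqref{eq:formula} at the point $v$ where $\eta(v)=1/20$. This gives $D\le v/20\le\frac1{20}\log\frac{20}{19}<0.0026$. So there is a scale $\gamma$ for the linear link, and a scale $\gamma'$ for the Laplace link, at which $D(\cdot)\le0.0026$.

For $t\in(0,1)$, the function $C_t$ is coercive and decreasing at $0$, so it has a minimizer $u_t>0$. At this point we may choose $p,q$ in \eqref{eq:subgrad} with $(1+t)q=(1-t)p$. Then $p(t-m)/(1+t)\in\partial C_m(u_t)$ for every $m$. Since $p\ge1$, we obtain, for either link and its scale,
\[
(t-\eta(v))(v-\gamma u_t)\le0.0026\,(1+t).
\]
For the linear link, take $(t,\eta(v))=(0.5,0.44)$ and $(0.98,1)$. This yields
\[
\gamma u_{0.5}\ge0.375,\qquad\gamma u_{0.98}\le1.2574.
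\]
For the Laplace link, take $(t,\eta(v))=(0.5,0.54)$ and $(0.98,0.967)$. This yields
\[
\gamma'u_{0.5}\le-\log0.46+0.0975<0.875,\qquad
\gamma'u_{0.98}\ge-\log0.033-0.396>3.015.
\]
Both scales are thus positive. The first pair of bounds gives $u_{0.98}/u_{0.5}<3.36$, and the second gives $u_{0.98}/u_{0.5}>3.44$. This is a contradiction.
\end{proof}

\begin{remark}
Log-concavity cannot be weakened to unimodality. Suppose that $v\,\P(|\varepsilon|>v)$ is unbounded. Fix any loss and any $\gamma$, and put $u=v/(2\gamma+2)$. By \eqref{eq:subgrad}, $s(v-\gamma u)\ge v(1-\eta(v))/4-vq_+$. Because $\phi$ is convex and nonnegative, $uq_+\to0$ as $u\to\infty$. Hence $D=\infty$ and $W=1$ for every loss.
\end{remark}

\section{Application}

We now return to the setting of \citet{VL}. The link is linear, $\E XX^\top$ is a positive multiple of the identity, and the learner minimizes the risk over a ball $\|\beta\|\le r$. They prove that the square loss then has zero excess risk for every $r$. Let $\tilde\beta_r$ denote a minimizer of the logistic risk over the same ball.

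\subsection{Isotropic features with a norm constraint}

Regularization leaves the worst case unchanged.

\begin{theorem}\label{thm:ball}
In this setting, $\ex(\tilde\beta_r)\le c_*$ for every $r>0$. The supremum over isotropic features and radii equals $c_*$, even if $d=2$ and the constraint is required to bind.
\end{theorem}

\begin{proof}
Put $U=\bk{\tilde\beta_r}{X}$. By the KKT conditions, $\E[(\tanh U-V)X]$ is a nonpositive multiple of $\tilde\beta_r$. By isotropy, it equals $-\lambda\E[UX]$ for some $\lambda\ge0$. Set $Z=V-\lambda U$, and take the inner product with $\beta^*-(\gamma_0+\lambda)\tilde\beta_r$ to get
\[
\E\big[(\tanh U-Z)(Z-\gamma_0U)\big]=0.
\]
By symmetry, there are two cases to consider. If $U\le0\le V$, then $Z\ge V$, and the integrand is at most $-V^2$. If $U,V>0$, then $Z\le1$. The integrand is then negative if $Z<0$, and at most $D_0$ otherwise, by Lemma \ref{lem:family} with $\kappa=0$. So \eqref{eq:budget} holds with $D=D_0$, and the upper bound follows as in Theorem \ref{thm:exact}.

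For the lower bound, take an example from Theorem \ref{thm:exact} with a unique unconstrained minimizer $\tilde\beta$. For $r<\|\tilde\beta\|$ the constraint binds, and $\tilde\beta_r\to\tilde\beta$ as $r\uparrow\|\tilde\beta\|$. The atoms with $UV<0$ therefore remain misclassified for $r$ close to $\|\tilde\beta\|$.
\end{proof}

\subsection{Uniform features on a square}

One might hope that the failure is confined to contrived distributions. In fact, it occurs for independent uniform features with coefficients proportional to $(1,-3)$, the values used in Section 4.1 of \citet{VL}.

\begin{proposition}
Let $X$ be uniform on $[-a,a]^2$ and let the link be linear. Suppose that $\beta_1^*\beta_2^*\ne0$ and $|\beta_1^*|\ne|\beta_2^*|$. Then $\ex(\tilde\beta_r)>0$ for every $r\in(0,\infty]$.
\end{proposition}

\begin{proof}
We may take $a=1$. Zero excess risk would require $\tilde\beta_r=(b_1,b_2)$ to be a positive multiple of $\beta^*$. Since $\E[VX]=\beta^*/3$, the KKT conditions would then make $\E[X\tanh U]$ a multiple of $(b_1,b_2)$. With $h=\tanh'$, integration by parts gives
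\[
\E[X_i\tanh U]=\tfrac12b_i\,\E[(1-X_i^2)h(U)].
\]
Hence $\E[(X_1^2-X_2^2)h(U)]=0$. Exchanging the two coordinates, we get
\[
\E\big[(X_1^2-X_2^2)\big(h(b_1X_1+b_2X_2)-h(b_1X_2+b_2X_1)\big)\big]=0.
\]
Now $h(u)$ is strictly decreasing in $u^2$, and the squares of its two arguments differ by $(b_1^2-b_2^2)(X_1^2-X_2^2)$. So the integrand has one strict sign almost surely, a contradiction.
\end{proof}

\section{Conclusion}

We showed that one scale-optimized distance between a loss and a link determines the worst excess classification risk of the population minimizer. For logistic regression, isotropy does not secure direction recovery, and it does not even reduce the worst case. Yet that worst case is only $c_*\approx0.0451$ across all symmetric log-concave noise. The best such guarantee over all losses lies between $0.025$ and $c_*$. We have not determined its exact value, nor what happens for asymmetric noise.

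\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2006)]{BJM}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem[Ben-David et~al.(2012)]{BLSS}
S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In \emph{ICML}, 2012.

\bibitem[Chang et~al.(2025)]{CPY}
Y.~Chang, J.~Y. Park, and G.~Yan. Slope consistency of quasi-maximum likelihood estimator for binary choice models. arXiv:2505.02327, 2025.

\bibitem[Cramer(2006)]{Cramer}
J.~S. Cramer. Robustness of logit analysis: Unobserved heterogeneity and misspecified disturbances. UvA-Econometrics Discussion Paper 2006/07, 2006.

\bibitem[Fradelizi and Gu\'edon(2004)]{FG}
M.~Fradelizi and O.~Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete \& Computational Geometry}, 31:327--335, 2004.

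\bibitem[Gollakota et~al.(2023)]{GGKS}
A.~Gollakota, P.~Gopalan, A.~R. Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615, 2023.

\bibitem[Gunduz and Fokou\'e(2015)]{GF}
N.~Gunduz and E.~Fokou\'e. On the predictive properties of binary link functions. arXiv:1502.04742, 2015.

\bibitem[Ji et~al.(2022)]{Ji}
Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale, and S.~Karp. Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419, 2022.

\bibitem[Kakade et~al.(2011)]{KKKS}
S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}, 2011.

\bibitem[Kemperman(1968)]{Kemperman}
J.~H.~B. Kemperman. The general moment problem, a geometric approach. \emph{Annals of Mathematical Statistics}, 39:93--122, 1968.

\bibitem[Li and Duan(1989)]{LD}
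K.-C. Li and N.~Duan. Regression analysis under link violation. \emph{Annals of Statistics}, 17:1009--1052, 1989.

\bibitem[Liu et~al.(2026)]{LLSW}
N.~Liu, Y.~Liu, Y.~Sasaki, and Y.~Wan. Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399, 2026.

\bibitem[Long and Servedio(2010)]{LS}
P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78:287--304, 2010.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem[Ruud(1983)]{Ruud}
P.~A. Ruud. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. \emph{Econometrica}, 51:225--228, 1983.

\bibitem[Vijaykumar and Lazar Reich(2022)]{VL}
S.~Vijaykumar and C.~Lazar Reich. Classification as direction recovery: Improved guarantees via scale invariance. arXiv:2205.08633, 2022.

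\end{thebibliography}

\section{Appendix}

\subsection{Evaluating the constant}

For $\gamma\in(0,1)$, differentiation gives
\[
D_+(\gamma)=\tfrac14\big(\sqrt{1-\gamma}-\gamma A(\sqrt{1-\gamma})\big)^2.
\]
Next, $1/(1-\tanh u)=(1+e^{2u})/2$. For $0<\Delta<\gamma$, maximizing $\gamma u-\Delta(1+e^{2u})/2$ over $u\ge0$ shows that
\begin{equation}\label{eq:B}
\sup_{0\le t<1}(1-t)(\gamma A(t)-b)\le\Delta
\quad\Longleftrightarrow\quad
b\ge B(\gamma,\Delta):=\frac{\gamma\log(\gamma/\Delta)-\gamma-\Delta}{2}.
\end{equation}
At $\gamma=0.6064$, we have
\[
D_+(\gamma)=0.008137\ldots,\qquad B(\gamma,0.00813)=1.0001\ldots,\qquad B(\gamma,0.00814)=0.9997\ldots.
\]
Thus both $D_+(\gamma)$ and $D_-(\gamma)$ lie in $(0.00813,0.00814)$. By monotonicity, $D_0$ lies between them.

\subsection{Proof of Lemma \ref{lem:family}}

\begin{proof}
We first establish two inequalities for four triples $(\kappa,\gamma,b)$:
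\begin{align}
(t-m)(Q_\kappa(m)-\gamma A(t))&\le D_0&&\text{for }0\le m<t<1,\label{eq:U}\\
(1-t)(\gamma A(t)-b)&\le D_0&&\text{for }0\le t<1.\label{eq:L}
\end{align}
We then interpolate between the triples, and finally treat $t<m$.

The first triple is $(0,\gamma_0,1)$. Here \eqref{eq:L} is the definition of $D_-(\gamma_0)$, and \eqref{eq:U} follows from $(t-m)(m-\gamma_0A(t))\le\frac14(t-\gamma_0A(t))_+^2$. The other three are in the table. Its last five columns are rounded values of explicit expressions, with $\bar t=\sqrt{1-\gamma+\gamma\kappa\bar m}$.
\begin{center}\small
\begin{tabular}{ccccccccc}
\toprule
$\kappa$&$\gamma$&$b$&$\bar m$&$B(\gamma,0.00813)$&$\bar t$&$Q_\kappa(\bar m)-\gamma A(\bar t)$&$\dfrac{\bar t-\bar m}{1-\kappa\bar m}$&$\dfrac{(\bar t-\bar m)^2}{1-\kappa\bar m}$\\
\midrule
0.2&0.652&1.10&0.565&1.09928&0.649366&0.09477&0.09511&0.008024\\
0.6&0.790&1.41&0.650&1.40864&0.719792&0.10713&0.11441&0.007985\\
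1&1.250&2.52&0.940&2.51802&0.961769&0.35219&0.36282&0.007898\\
\bottomrule
\end{tabular}
\end{center}
In each row $B(\gamma,0.00813)<b$, so \eqref{eq:L} follows from \eqref{eq:B}.

\emph{Step 1: proving \eqref{eq:U} for the three rows.}
The left side is nonpositive when $m=0$ or $m=t$. It also has nonpositive upper limit as $t\to1$: it is negative if $m$ stays away from $1$, and it is always at most $(1-m)Q_1(m)$. A positive supremum is therefore attained at an interior point $(m,t_*)$. The two stationarity conditions give
\[
\gamma(1-\kappa m)=1-t_*^2,\qquad Q_\kappa(m)-\gamma A(t_*)=\frac{t_*-m}{1-\kappa m}.
\]
The first says that $m=\mu(t_*)$, where $\mu(t)=(\gamma-1+t^2)/(\gamma\kappa)$. The second then says that $G(t_*)=0$, where
\[
G(t)=Q_\kappa(\mu(t))-\gamma A(t)-\frac{t-\mu(t)}{1-\kappa\mu(t)}.
\]
Here the logarithmic formula defines $Q_\kappa$ at negative arguments too. Substituting for $\mu$, we find
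\[
\kappa G(t)=\log\gamma-1-\Big(1+\frac{\gamma\kappa}2\Big)\log(1+t)-\Big(1-\frac{\gamma\kappa}2\Big)\log(1-t)+\frac\gamma2\Big(\frac{1+\kappa}{1+t}+\frac{1-\kappa}{1-t}\Big).
\]
Every term is convex, so $G$ is convex on $[0,1)$.

Since $\mu(\bar t)=\bar m$, the table shows that $G(\bar t)<0$. In the first two rows, $\kappa G(0)=\log\gamma-1+\gamma<0$. In the third, $t_*>\mu(t_*)$ forces $t_*>1/4$, and $G(1/4)=\log\frac43-\frac58\log\frac53<0$. In each case, convexity implies $t_*>\bar t$.

The value of the maximum is $(t_*-m)^2/(1-\kappa m)=S(t_*)^2/(\gamma\kappa^2)$, where
\[
S(t)=\frac{\gamma\kappa\,(t-\mu(t))}{\sqrt{1-t^2}},\qquad
S'(t)=-\frac{t(1-t^2)+\gamma(t-\kappa)}{(1-t^2)^{3/2}}.
\]
We have $S'<0$ on $[\bar t,1)$. In the first two rows this is because $\bar t>\kappa$. In the third it is because the numerator equals $(1-t)(t+t^2-5/4)$. Thus $0<S(t_*)<S(\bar t)$. The maximum is at most the last entry of the row, which is less than $D_0$.

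\emph{Step 2: interpolation.}
Let $\gamma(\kappa)$ and $b(\kappa)$ interpolate the four triples linearly, so that $0<\gamma(\kappa)\le5/4$. Inequality \eqref{eq:L} is linear in $(\gamma,b)$, and $Q_\kappa(m)$ is convex in $\kappa$ by its power series. Hence \eqref{eq:U} and \eqref{eq:L} hold for every $\kappa\in[0,1]$.

We claim that $b(\kappa)\le Q_\kappa(1)=1+\kappa/2+\kappa^2/3+\kappa^3/4+\cdots$. On $[0,0.2]$ this is clear, since $b(\kappa)=1+\kappa/2$. On $[0.2,0.6]$ we have $b(\kappa)=0.945+0.775\kappa$ and $\kappa^3/4\ge\kappa^2/20$. So
\[
Q_\kappa(1)-b(\kappa)\ge0.055-0.275\kappa+\tfrac{23}{60}\kappa^2,
\]
and this quadratic has negative discriminant. On $[0.6,1]$ we bound the convex function $Q_\kappa(1)$ below by its tangent at $3/4$, namely
\[
\tfrac43\log4+\big(\tfrac{16}3-\tfrac{16}9\log4\big)\big(\kappa-\tfrac34\big).
\]
The tangent exceeds $1.418$ at $\kappa=0.6$ and $2.565$ at $\kappa=1$, so it lies above $b(\kappa)$. This proves the claim.

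\emph{Step 3: the case $t<m$.}
Fix $\kappa$ and write $\gamma=\gamma(\kappa)$. Let $\eta_\kappa$ be the inverse of $Q_\kappa$. We slide a rectangle of fixed width $z>0$ along the graphs. Its height at position $v\in[0,Q_\kappa(1)]$ is
\[
H(v)=\eta_\kappa(v)-\tanh\frac{v+z}{\gamma}.
\]
Every positive value of $(m-t)(\gamma A(t)-Q_\kappa(m))$ with $t<m$ has the form $zH(v)$. It is therefore enough to bound $zH$ at a positive maximum of $H$. Note that $H(0)<0$, and that $H\to0$ at infinity when $\kappa=1$.

If the maximum is at a finite endpoint $v=Q_\kappa(1)$, then $zH(v)=(1-t)(\gamma A(t)-Q_\kappa(1))$ for some $t\in(0,1)$. This is at most $D_0$, by \eqref{eq:L} and the claim in Step 2.

Otherwise the maximum is at an interior point $v$. Put $m=\eta_\kappa(v)$ and $t=\tanh((v+z)/\gamma)$, so that $0<t<m<1$. The conditions $H'(v)=0$ and $H''(v)\le0$ give
\[
\gamma(1-\kappa m)=1-t^2,\qquad\gamma\kappa\ge2t.
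\]
Hence $1/4\ge\gamma-1=\gamma\kappa m-t^2>t^2$, so $t<1/2$. Also, $v=Q_\kappa(m)\ge m+\kappa m^2/2\ge m+t^3/\gamma$. For $t\le1/2$ we have $A(t)\le t+4t^3/9$. The width and height therefore have sum
\[
z+(m-t)=\gamma A(t)-t-(v-m)\le\frac t4+\Big(\frac59-\frac45\Big)t^3\le\frac18.
\]
Their product is at most $1/256<D_0$, which completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:table}}

\begin{proof}
For the square loss, $s=u-\eta(v)$. Under the linear link, this gives $D(1)=0$. If $J=\R$, taking $u=2$ and $v\to\infty$ gives $D(\gamma)=\infty$ for every $\gamma$.

For the logistic loss, Lemma \ref{lem:family} with $\kappa=0$ gives $D\le D_0$. Conversely, taking $v=(\tanh u+\gamma u)/2$ when $\tanh u>\gamma u$ shows that $D(\gamma)\ge D_+(\gamma_0)$ for $\gamma\le\gamma_0$. Taking $v=1$ shows that $D(\gamma)\ge D_-(\gamma_0)$ for $\gamma\ge\gamma_0$. Thus $D=D_0$.

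For the hinge loss, $s=-v$ when $0\le u<1$, and $s=(1-v)/2$ when $u>1$. At $u=1$, the subgradients fill the interval between these values. For $\gamma\le1$, we get
\[
D(\gamma)=\max_{0\le v\le1}\max\Big\{v(\gamma-v),\ \frac{(1-v)(v-\gamma)}2\Big\}=\max\Big\{\frac{\gamma^2}4,\ \frac{(1-\gamma)^2}8\Big\}.
\]
For $\gamma>1$, we have $D(\gamma)\ge1/4$. The minimum is at $\gamma=\sqrt2-1$, where $\sqrt D/2=\gamma/4$.
\end{proof}

\subsection{Uniqueness in Theorem \ref{thm:exact}}

\begin{proof}
Let $D>0$, and let $\eta$ be continuous and strictly increasing. For $m\in(0,1)$, the minimizers of $C_m$ form a compact interval in $(0,\infty)$. Different values of $m$ give intervals with disjoint interiors. Indeed, if two of the functions $C_m$ were constant on a common interval, then $\phi(-u)$ would be constant there, although its slope is at least $1$. So $C_{\eta(v)}$ has a unique minimizer $u(v)$ for all but countably many positive $v\in J$.

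Suppose that $v/u(v)$ took the same value $\gamma$ at all these points. By continuity and symmetry, $v/\gamma$ would minimize $C_{\eta(v)}$ for every $v\in J$. This would give $D(\gamma)=0$. Hence two of the points $(u(v),v)$ are linearly independent.

Mix these two points into the example with arbitrarily small probability, before symmetrizing and changing coordinates. The vector $(1,0)$ minimizes the risk of each component of the mixture, so every minimizer of the mixture must do the same. The two new points then force it to equal $(1,0)$.
\end{proof}

\end{document}
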